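\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Benign Overfitting and the Shape of Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpolating estimator has zero training error under every regression loss, so it is not clear in advance which functional of the label distribution it estimates. We show that the distribution of the noise in the features selects this functional. We work in the noisy Gaussian process feature model of Li, Su and Sejdinovic, with an arbitrary data distribution and bounded labels. Let $1<p<\infty$, and suppose that normalized sums of the noise converge in law together with a suitable moment. We prove that the minimum $\ell_p$-norm interpolator converges to the Bayes predictor of a convex \textit{implicit loss}, which we compute from the L\'evy--Khintchine representation of the limit law. The interpolator estimates the conditional mean for every data distribution if and only if $p=2$ or the limit law is Gaussian. For power-law noise we find three phases, in one of which minimum $\ell_1$-norm interpolation estimates the conditional median. Finally, the loss can be prescribed. A finite sample bound identifies the maximum entropy interpolator with a kernel M-estimator chosen by the noise, and yields universally consistent quantile and Huber regression by interpolation.
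\end{abstract}

\section{Introduction}
Suppose that we observe $\{(x_i,y_i)\}_{i=1}^n$, drawn independently from a distribution $\rho$, and wish to predict new labels. The classical procedure is regularized empirical risk minimization over a Hilbert space of functions:
\begin{equation}\label{eq:rerm}
f_\lambda:=\argmin_{f\in\HH}\ \frac1n\sum_{i=1}^n\ell(y_i-f(x_i))+\frac\lambda2\|f\|_\HH^2 .
\end{equation}
It involves two choices. The penalty controls the variance, and the loss $\ell$ decides what is estimated. The squared loss gives the conditional mean, the absolute loss gives the median, and the pinball loss gives a quantile. A model trained until it interpolates makes neither choice explicitly. It has no regularization parameter, and its residuals vanish whichever loss was used. When such a model nevertheless predicts well, we speak of \textit{benign overfitting} \cite{bllt}.

The origin of the missing penalty is now well understood: many weak directions in the features act like a ridge term \cite{bllt,kobak}. Li, Su and Sejdinovic \cite{lss} attribute this effect to noise in the features. They study minimum Euclidean norm interpolation with Gaussian process features and subgaussian noise, and conclude that the size of the noise matters while its shape does not. They close by asking what role the noise plays for other loss functions.

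Later results on regression point consistently to the squared loss. Shamir \cite{shamir} showed that the minimum Euclidean norm interpolator asymptotically solves a weighted least squares problem, and that it is therefore inconsistent in general for other regression losses. Benign overfitting for the squared loss has been proved for other norms with Gaussian covariates \cite{koehler,wang,donhauser}, and recently for $\ell_p$ norms beyond the Gaussian case \cite{kur,adamczak,bs}. The closest work to ours is that of Barzilai and Shamir \cite{bs}. For a well-specified linear model with independent subgaussian coordinates and $p>1$, they apply a central limit theorem to the dual problem and reduce minimum $\ell_p$-norm interpolation to least squares. They also show that the reduction can fail. With $p=1$, Rademacher coordinates and exponentially large dimension, the interpolator minimizes a maximal residual and can be inconsistent.

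To our knowledge, there is no general description of what an interpolator estimates outside the central limit regime, and no way is known to make it consistent for a prescribed non-quadratic loss through i.i.d.\ feature noise. We address both questions in the model of \cite{lss}. Our contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm:main} shows that the minimum $\ell_p$-norm interpolator converges to the Bayes predictor of a convex loss. It gives a formula for this loss in terms of the infinitely divisible law that attracts the noise.
\item Corollary \ref{cor:iff} shows that the limit is the conditional mean for all data distributions exactly when $p=2$ or the attracting law is Gaussian. Among these norms, the insensitivity to shape found in \cite{lss} thus characterizes the Euclidean one.
\item Theorem \ref{thm:power} treats noise of a fixed shape with tail index $\alpha$, for all $1\le p\le\infty$. The implicit loss is $|r|^m$, where $m$ equals $2$, $\alpha/(\alpha-1)$ or $p$ according to the position of $(\alpha,p)$.
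\item Theorem \ref{thm:ent} shows that, on every data set, the maximum entropy interpolator approximates the estimator \eqref{eq:rerm} whose loss is the Legendre transform of the Laplace exponent of the noise. Corollary \ref{cor:quant} deduces benign overfitting for the pinball and Huber losses.
\end{itemize}
Apart from bounded labels, we make \textbf{no assumption on the form of the data distribution}. In particular, the label noise may be skewed and may depend on the input, so that different losses have different targets. All the consistency results hold with \textbf{polynomially many features}.

Several ideas come from earlier work. Our use of duality and a limit theorem follows \cite{bs}; see also \cite{cmm} for duality in random feature models. It is classical that i.i.d.\ variables span non-Euclidean subspaces of $L^q$ \cite{bdc,rosenthal}. The third phase of Theorem \ref{thm:power} is a random version of the slack variables used in robust sparse recovery \cite{wright}. The appearance of Legendre transforms of cumulant generating functions under entropy maximization is the principle of maximum entropy on the mean \cite{gamboa}.

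\section{Definitions and Notations}
\subsection{Noisy Gaussian Process Features}
Let $K$ be a continuous kernel on $\R^d$, and let $(e_l)$ be an orthonormal basis of its reproducing kernel Hilbert space $\HH$. As in \cite{lss}, the features are $s$ independent sample paths
\[
z_j=\sum_l w_{jl}e_l\sim\mathcal{GP}(0,K),\qquad w_{jl}\ \text{i.i.d.}\ \mathcal N(0,1).
\]
For $f\in\HH$, the variable $w_j(f)=\sum_lw_{jl}\langle f,e_l\rangle_\HH$ is $\mathcal N(0,\|f\|_\HH^2)$ and has covariance $f(x)$ with $z_j(x)$. Hence the bounded centered variable $\gamma_j(f)=\sqrt{\pi/2}\,\|f\|_\HH\sgn w_j(f)$ satisfies
\begin{equation}\label{eq:gamma}
\E[\gamma_j(f)z_j(x)]=f(x).
\end{equation}
The learner observes $z_j(x_i)+\xi_{ij}$. The $\xi_{ij}$ are i.i.d.\ copies of a variable $\xi$, independent of the data and of the $z_j$. Both $s$ and the law of $\xi$ may depend on $n$.

\subsection{Interpolation and Excess Risk}
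\begin{defn}
For $1\le p\le\infty$, a minimum $\ell_p$-norm interpolator is
\[
\hat\beta\in\argmin\Big\{\|\beta\|_p:\ \sum_{j=1}^s\beta_j(z_j(x_i)+\xi_{ij})=y_i\ \text{for all }i\Big\}.
\]
Its prediction at a test point is $\hat F(x)=\sum_j\hat\beta_j(z_j(x)+\xi_j')$, where the $\xi_j'$ are fresh copies of $\xi$.
\end{defn}
All our results also hold when the test features carry no noise. We write $\E_{\rm test}$ for the expectation over the test pair and its noise, and $q$ for the conjugate exponent, $1/p+1/q=1$. Labels lie in $[-M,M]$, and $[\cdot]_M$ denotes clipping to this interval. Clipping does not change the fit to the training data.

\begin{defn}
An interpolator overfits benignly for a loss $\ell$ if it exists with probability tending to one and
\[
\E_{\rm test}\,\ell\big(y-[\hat F(x)]_M\big)\longrightarrow\inf_{f\ {\rm measurable}}\E\,\ell(y-f(x))\qquad\text{in probability}.
\]
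\end{defn}
For $v,v'\in\R^m$ we write $\|v\|_{t,m}=(m^{-1}\sum|v_i|^t)^{1/t}$ and $\langle v,v'\rangle_m=m^{-1}\sum v_iv_i'$. When convenient, a function of $(x,y)$ is identified with its vector of values on the sample. For a random variable, $\|\cdot\|_t$ is the $L^t$ norm.

\subsection{Infinitely Divisible Noise}
Let $L$ be centered and infinitely divisible, with $\E|L|^q<\infty$ and $1<q<\infty$. By the L\'evy--Khintchine formula \cite{sato},
\[
\log\E e^{{\rm i}\theta L}=-\tfrac12\varsigma^2\theta^2+\int(e^{{\rm i}\theta u}-1-{\rm i}\theta u)\,\nu(du),
\]
where $\int_{|u|\le1}u^2\,d\nu$ and $\int_{|u|>1}|u|^q\,d\nu$ are finite. The law is Gaussian exactly when $\nu=0$. Let $\mathsf W$ be an isonormal Gaussian process on $L^2(\rho)$, and let $\tilde{\mathsf N}$ be an independent compensated Poisson measure with intensity $\rho\otimes\nu$. For a bounded function $g(x,y)$ put
\[
I(g)=\varsigma\,\mathsf W(g)+\int g(x,y)\,u\ d\tilde{\mathsf N}(x,y,u).
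\]
The map $I$ is linear, $I(1)$ has the law of $L$, and the law of $I(g)$ depends only on the law of $g$ under $\rho$.

Let $\varphi(t)=\sgn(t)|t|^{q-1}$. For a random variable $S\in L^q$ define
\begin{equation}\label{eq:h}
h_S(t)=\varsigma^2\,t\,\E\varphi'(S)+\int u\,\E\big[\varphi(S+tu)-\varphi(S)\big]\,\nu(du).
\end{equation}
Every term has the sign of $t$, so $h_S$ is well defined with values in $[-\infty,\infty]$. Here $0\cdot\infty=0$, and $\varphi'(0)=\infty$ when $q<2$. If neither $L$ nor $S$ is zero almost surely, then $h_S$ is non-decreasing, is strictly increasing where finite, vanishes only at $0$, and tends to $\pm\infty$ as $t\to\pm\infty$.

\section{Benign Overfitting with an Implicit Loss}
We use the following assumptions.
\begin{enumerate}
\item[A.1] Kernel Condition: $K(x,x)\le1$, and $\HH$ is dense in $L^t(\mu)$ for every probability measure $\mu$ on $\R^d$ and every $t<\infty$.
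\item[A.2] Label Condition: $|y|\le M$, and $y$ is not almost surely a function of $x$.
\item[A.3] Noise Shape Condition: $\E\xi=0$, and there are $\kappa=\kappa_n>0$ such that the sum of $n$ independent copies of $\zeta=\xi/(n\kappa)$ converges in law to a non-zero variable $L$. Its $q$-th absolute moment converges to $\E|L|^q<\infty$.
\item[A.4] Noise Size Condition: $\kappa\to0$ and $n\kappa^2\to\infty$.
\item[A.5] Overparametrization Condition: $s/(n\log n)^{\max\{1,q/2\}}\to\infty$.
\end{enumerate}
A.1 holds for the Gaussian and Laplace kernels \cite{sfl}. The second part of A.2 says that there is label noise to overfit. In A.3, $\kappa$ is the size of an average of $n$ noise variables, and $L$ is infinitely divisible by Khintchine's theorem. Along subsequences, A.3 holds for any centered noise whose sums, normalized in $L^q$, have uniformly integrable $q$-th powers. For Gaussian noise and $p=2$, $\kappa^2$ plays the role of the ridge parameter, and A.4 is the usual condition for consistency of kernel ridge regression. A.5 is the order of dimension used in \cite{bs}.

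Consider the following equations for bounded functions $a(x,y)$ and $f(x)$:
\begin{equation}\label{eq:system}
\E[a\mid x]=0,\qquad y-f(x)=h_{I(a)}\big(a(x,y)\big)\qquad\rho\text{-almost surely}.
\end{equation}
Proposition \ref{prop:limit} below shows that they have a unique solution $(a_*,f_*)$.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and assume A.1--A.5. The minimum $\ell_p$-norm interpolator exists with probability tending to one, and
\[
\E_{\rm test}|\hat F(x)-f_*(x)|\longrightarrow0\qquad\text{in probability}.
\]
It overfits benignly for the convex loss $\ell(r)=\sup_t\{tr-H(t)\}$, where, with $S=I(a_*)$,
\begin{equation}\label{eq:H}
H(t)=\frac{\varsigma^2t^2}{2}\,\E\varphi'(S)+\int\E\left[\frac{|S+tu|^q-|S|^q}{q}-tu\,\varphi(S)\right]\nu(du).
\end{equation}
\end{theorem}

Eq.~\eqref{eq:H} has the form of the L\'evy--Khintchine formula, with $|\cdot|^q/q$ in place of the exponential. The loss is the same at every input, and it depends on $\rho$ only through the law of the scalar $S$. We look at three cases.
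\begin{itemize}
\item[Case 1] $p=2$ or $\nu=0$. Then $H$ is quadratic, and $f_*$ is the conditional mean.
\item[Case 2] $L$ is symmetric $\alpha$-stable with $q<\alpha<2$. Then $f_*$ is the Bayes predictor for $|r|^{\alpha/(\alpha-1)}$; see Theorem \ref{thm:power}.
\item[Case 3] The noise is impulsive: $\xi=\pm n\kappa$ with probability $c/(2n)$ each, and $\xi=0$ otherwise. For $p=4/3$, Eq.~\eqref{eq:H} gives $H(t)=\frac32c\,(\E S^2)t^2+\frac c4t^4$. The loss is quadratic near zero and grows like $|r|^{4/3}$, so large residuals are down-weighted.
\end{itemize}
The first case is the only one in which overfitting is always benign for the squared loss.

\begin{cor}\label{cor:iff}
Let $1<p<\infty$ and assume A.1 and A.3--A.5. The minimum $\ell_p$-norm interpolator overfits benignly for the squared loss under every $\rho$ satisfying A.2 for some $M$ if and only if $p=2$ or $L$ is Gaussian. Otherwise it fails for a finitely supported $\rho$.
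\end{cor}

\subsubsection*{Motivation}
The interpolator splits each label into a part $f(x_i)$ fitted by the signal and a residual fitted by the noise. Under A.4, a fixed $f\in\HH$ costs almost nothing, while $f$ is too constrained to fit the label noise. So $f$ should minimize the cost of fitting the residual $r=y-f$ with the noise. By duality, this cost is the supremum of $\langle a,r\rangle_n/\|\sum_ia_i\zeta_i\|_q$ over $a\in\R^n$ when $s$ is large. The denominator tends to $\|I(a)\|_q$, which need not be a multiple of $\|a\|_{L^2}$. Eq.~\eqref{eq:system} is the optimality condition of the limiting problem.

\begin{prop}\label{prop:limit}
Assume A.2 and $L\ne0$. Eq.~\eqref{eq:system} has a unique bounded solution $(a_*,f_*)$, and $|f_*|\le M$. The loss $\ell$ of Theorem \ref{thm:main} is finite, and $f_*$ minimizes $\E\ell(y-f(x))$ over all measurable $f$.
\end{prop}

\begin{proof}[Sketch of proof for Theorem \ref{thm:main}]
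We turn the solution of the limiting problem into an exact interpolator of almost the same norm. The function $a_*$ certifies that this norm cannot be improved. Uniform convexity then identifies the part of the labels that the optimal weights fit with the noise, so the signal part is close to $f_*$ on the sample. A Rademacher bound extends this to test points. The details are in Section \ref{sec:pfmain}.
\end{proof}

\subsection{Benign Overfitting with Power-Law Noise}
We now fix the shape of the noise and vary only its amplitude. This takes us beyond A.3, because the $q$-th moment may be infinite. It also lets us include $p=1$ and $p=\infty$.

\begin{theorem}\label{thm:power}
Assume A.1 and A.2, and let $1\le p\le\infty$. Let $\xi=\sigma_n\eta$, where $\eta$ has a fixed symmetric law with $\PP(|\eta|>u)\sim c_0u^{-\alpha}$ as $u\to\infty$, for some $c_0>0$ and $\alpha>1$. In each case below, the minimum $\ell_p$-norm interpolator overfits benignly for the loss $|r|^m$.
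\begin{center}
\begin{tabular}{lllll}
\toprule
&Tail index&Exponent $m$&Amplitude&Number of features\\
\midrule
(a)&$\alpha>\max\{2,q\}$&$2$&$\sigma_n\to\infty$, $\sigma_n=o(\sqrt n)$&A.5\\
(b)&$q<\alpha<2$&$\alpha/(\alpha-1)$&$\sigma_n=1$&A.5\\
(c)&$\alpha<q$&$p$&$\sigma_n=n^{1/p-1/4}s^{1/q-1/\alpha}$&$s=n^D$\\
\bottomrule
\end{tabular}
\end{center}
In (c), $D$ is any fixed integer above a threshold that depends only on $\alpha$ and $p$.
\end{theorem}

For example, take Student noise with five degrees of freedom, which has finite variance and kurtosis. With the amplitudes above, the interpolator estimates the conditional mean when $p>5/4$. It performs $L^p$ regression when $p<5/4$, and median regression when $p=1$. The exponent of the loss therefore jumps from $2$ to $5/4$. In case (b) nothing is tuned: one fixed noise law, added to the features of a fixed kernel, gives universally consistent $L^m$ regression.

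\subsection{Designing the Noise for a Given Loss}
The variable $S$ enters Eq.~\eqref{eq:H} because $|S+tu|^q$ does not factorize. An exponential does, which suggests replacing the $\ell_p$ norm by entropy.

Let $(L_v)_{v\ge0}$ be a centered L\'evy process. Suppose that $\Psi(u)=\log\E e^{uL_1}$ is finite on $\R$ and that $\inf\Psi''>0$. Fix $\lambda\ge1/n$ and an intensity $t\in(0,1]$, and put $N=n/t$. We use the features
\begin{equation}\label{eq:entfeat}
c_{ij}=\frac{z_j(x_i)}{\sqrt{t\lambda}}+N\zeta_{ij},\qquad\zeta_{ij}\ \text{i.i.d.\ copies of }L_{1/N}.
\end{equation}
Up to a common factor, they have the form $z_j(x_i)+\xi_{ij}$. The \textit{maximum entropy interpolator} is the probability vector $\hat\beta$ of largest entropy with $\sum_j\hat\beta_jc_{ij}=y_i$ for all $i$. Its prediction $\hat F$ uses test features of the same form. This is the interpolator selected by exponentiated gradient descent on the \emph{squared} loss from uniform weights \cite{gunasekar}.

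\begin{theorem}\label{thm:ent}
Suppose $K(x,x)\le1$. Fix any data set and any distribution of test inputs. Let $f_\lambda$ solve Eq.~\eqref{eq:rerm} with $\ell(r)=\sup_u\{ur-\Psi(u)\}$, and put $a_i=\ell'(y_i-f_\lambda(x_i))$. Let $\Theta\ge1$ be an upper bound for $1/\inf\Psi''$, for $\lambda\|f_\lambda\|_\HH^2$, and for $|\Psi^{(k)}(u)|$ when $0\le k\le4$ and $|u|\le2\max_i|a_i|$. There is a universal constant $C$ such that, if $\delta\in(0,1)$ and
\[
\varepsilon:=\frac{C\,\Theta^4e^{t\Theta}}{\delta}\sqrt{\frac{N^3\log(2s/\delta)}{s}}\le1,
\]
then with probability at least $1-\delta$ the maximum entropy interpolator exists and
\[
\E_{\rm test}\big(\hat F(x)-f_\lambda(x)\big)^2\le\varepsilon^2 .
\]
\end{theorem}

Brownian noise gives kernel ridge regression. A difference of two Poisson processes gives $\Psi(u)=\cosh u-1$, and hence the robust score $\ell'(r)=\operatorname{arsinh}r$. With $t=1/\Theta$, the number of features needed is polynomial in $n$, $\Theta$, $1/\delta$ and $1/\varepsilon$. Rare large jumps cap the slope of the loss, and this leads to the standard non-quadratic regression losses.

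\begin{cor}\label{cor:quant}
Assume A.1 and fix $M$. Let $\Psi_0$ be the everywhere finite Laplace exponent of a centered L\'evy process, possibly zero, and let $\tau_-,\tau_+>0$. Put
\[
\ell_0(r)=\max_{-\tau_-\le u\le\tau_+}\{ur-\Psi_0(u)\}.
\]
There are L\'evy processes and parameters $\lambda_n$, depending on $n$ but not on $\rho$, such that the maximum entropy interpolator with $t=1$ and $s=n^4$ overfits benignly for $\ell_0$ under every $\rho$ with $|y|\le M$.
\end{cor}

The choice $\Psi_0=0$ with the interval $[\tau-1,\tau]$ gives the pinball loss for the $\tau$-quantile. The choice $\Psi_0(u)=u^2/2$ with $\tau_-=\tau_+$ gives the Huber loss. The training rule is the same in all these cases.

\section{Proofs}
The letters $c,C$ denote positive constants that do not depend on $n$. They are universal in Section \ref{sec:pfent}, and may depend on the fixed objects of the problem elsewhere. The $\epsilon_j$ are independent random signs. The standard inequalities (T1)--(T4) are stated in Appendix \ref{app:tools}.

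\subsection{Proof of Proposition \ref{prop:limit}}
\begin{lma}\label{lma:levy}
(a) For bounded $g$, $\|I(g)\|_q\ge c\|g\|_{L^{\min\{2,q\}}(\rho)}$. If $\nu\ne0$, then $\|I(g)\|_q\ge c\|g\|_{L^q(\rho)}$.

(b) Let $a_k$ be bounded functions with $a_k\to a$ in $L^1(\rho)$ and $I(a_k)\to S$ in $L^q$. Then $h_S(a)\in L^1(\rho)$, and for every bounded $g$,
\begin{equation}\label{eq:cov}
\E[\varphi(S)I(g)]=\int g\,h_S(a)\,d\rho .
\end{equation}
\end{lma}
\begin{proof}
(a) The Gaussian case is immediate. If $\nu\neq0$, choose $\varepsilon>0$ with $m=\nu(|u|>\varepsilon)>0$. Condition on the Poisson points with $|u|>\varepsilon$ and apply Jensen's inequality. Let $d_0$ be the compensator of these points. Keeping only the events that there are zero or one of them gives
\[
\E|I(g)|^q\ge e^{-m}\Big(|d_0|^q+\int\!\!\int_{|u|>\varepsilon}|gu-d_0|^q\,d\nu\,d\rho\Big)\ge c\int|g|^q\,d\rho .
\]

(b) Let $F$ be a $C^1$ function with $F$ and $F'$ bounded. Write $h_S^F$ for Eq.~\eqref{eq:h} with $F$ in place of $\varphi$. Then
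\[
\E[F(I(a_k))I(g)]=\int g\,h^F_{I(a_k)}(a_k)\,d\rho .
\]
For the Gaussian part of $I(g)$ this is integration by parts. For the jumps larger than $\varepsilon$ it is the Mecke formula \cite[Theorem 4.1]{last}, since adding the point $(x,y,u)$ increases $I(a_k)$ by $a_k(x,y)u$. We then let $\varepsilon\to0$.

The integrand of the jump term is at most $C(1+|a_k|)\min\{u^2,|u|\}$. Along a subsequence, the $a_k$ converge almost everywhere and are dominated in $L^1$. So we may pass to the limit and obtain $\E[F(S)I(g)]=\int g\,h_S^F(a)\,d\rho$.

Now take $F_l(0)=0$, with $F_l'\ge0$ continuous, compactly supported and increasing to $\varphi'$. Then $|F_l|\le|\varphi|$ and $|h_S^{F_l}|\uparrow|h_S|$. The left side converges because $\varphi(S)\in L^p$. The choice $g=\sgn a$ shows that $h_S(a)\in L^1$, and dominated convergence gives Eq.~\eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
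Let $\mathcal A$ be the space of bounded $a$ with $\E[a\mid x]=0$, and let $V$ be the closure of $I(\mathcal A)$ in $L^q$. By Lemma \ref{lma:levy}(a), $I(a)\mapsto\int ay\,d\rho$ extends to a bounded functional $\Lambda$ on $V$. Since $V$ is reflexive, $\Lambda(\cdot)-\|\cdot\|_q^q/q$ has a maximizer $S\in V$, and
\begin{equation}\label{eq:foc}
\E[\varphi(S)I(a)]=\int ay\,d\rho\qquad(a\in\mathcal A).
\end{equation}
Taking $a=y-\E[y\mid x]$ shows that $S\ne0$. Choose $a_k\in\mathcal A$ with $I(a_k)\to S$. By Lemma \ref{lma:levy}(a), the $a_k$ converge in $L^1$ to some $a_*$ with $\E[a_*\mid x]=0$. By Eqs.~\eqref{eq:cov} and \eqref{eq:foc}, $y-h_S(a_*)$ integrates to zero against $\mathcal A$. It is therefore a function $f_*(x)$.

Since $a_*$ has the sign of $y-f_*(x)$ and has conditional mean zero, $|f_*|\le M$. Thus $|h_S(a_*)|\le2M$, and so $a_*$ is bounded. Apply Lemma \ref{lma:levy}(b) to $a_k-a_*$, whose integrals converge to $S'=S-I(a_*)$. It gives $\E[\varphi(S')I(g)]=0$ for all bounded $g$. Taking $g=a_k-a_*$ and letting $k\to\infty$ gives $S'=0$. Hence $(a_*,f_*)$ solves Eq.~\eqref{eq:system}.

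If $(a,f)$ is another solution, then $I(a)$ also satisfies Eq.~\eqref{eq:foc}. Therefore $\E[(\varphi(S)-\varphi(I(a)))(S-I(a))]=0$, which forces $I(a)=S$, $a=a_*$ and $f=f_*$.

Finally, $H(t)=\int_0^th_S$ is convex, non-negative and superlinear. So $\ell$ is finite, convex and minimal at $0$. Since $y-f_*$ is a subgradient of $H$ at $a_*$,
\[
\ell(y-f)\ge a_*\cdot(y-f)-H(a_*)=\ell(y-f_*)+a_*\cdot(f_*-f).
\]
The last term has mean zero for bounded $f$. This suffices, because clipping $f$ cannot increase the loss.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
Rescale the coefficients as $b=s\kappa\beta$, and define
\[
f_b=\frac1{s\kappa}\sum_jb_jz_j,\qquad(Tb)_i=\frac ns\sum_jb_j\zeta_{ij},\qquad I_j(g)=\sum_ig(x_i,y_i)\zeta_{ij}.
\]
The interpolation constraint is $f_b+Tb=y$ on the sample, and $\hat b$ minimizes $\|b\|_{p,s}$ under it. We have $\langle g,Tb\rangle_n=\langle b,I_\cdot(g)\rangle_s$. Lemma \ref{lma:noise} in the appendix collects the consequences of A.3 that we need. In particular, it shows that the empirical law of the $I_j(g)$ converges to the law of $I(g)$.

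For $R\ge1$ let $\chi_j^R=\one\{\max_i|\zeta_{ij}|\le R\}$. Lemma \ref{lma:noise}(a) gives $\PP(\chi^R_j=0)\le CR^{-q}$. It also shows that $n\chi_j^R\zeta_{ij}$, which is bounded by $nR$, has second moment at most $CnR^2$. Conditionally on the data, the Gaussian maximal inequality and Bernstein's inequality give
\begin{equation}\label{eq:delta}
\E\max_i\Big|\frac1{s\kappa}\sum_j\epsilon_j\chi_j^Rz_j(x_i)\Big|+\E\max_i\Big|\frac ns\sum_j\epsilon_j\chi^R_j\zeta_{ij}\Big|
\le C\sqrt{\frac{\log n}{s\kappa^2}}+CR\sqrt{\frac{n\log n}{s}}\longrightarrow0 .
\end{equation}
Call $b$ \textit{regular} if, given the data, $b_j$ is the same function of $(z_j,\zeta_{\cdot j})$ for every $j$, and $|b_j|\le D\chi_j^R$ for constants $D$ and $R$. By Eq.~\eqref{eq:delta} and (T3), for regular $b$ the vectors $(f_b(x_i))_i$ and $Tb$ are within $o_P(1)$ of their conditional means in the maximum norm.

\subsubsection*{Fitting Labels with the Noise}
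\begin{lma}\label{lma:exact}
With probability tending to one, every $e\in\R^n$ equals $f_b+Tb$ on the sample for some $b$ with $\|b\|_\infty\le C\|e\|_\infty$.
\end{lma}
\begin{proof}
Let $c_j=(z_j(x_i)/\kappa+n\zeta_{ij})_i$, so that $f_b+Tb=s^{-1}\sum_jb_jc_j$. Let $(\zeta',\chi')$ be an independent copy of $(\zeta_{\cdot1},\chi_1^R)$. For $a\in\R^n$, Jensen's inequality and the triangle inequality give
\[
2\,\E\big[\chi_1^R|\langle a,c_1\rangle_n|\big]\ge\E\Big[\chi_1^R\chi'\Big|\sum_ia_i(\zeta_{i1}-\zeta_i')\Big|\Big].
\]
The right side is convex in $a$. It is invariant under permutations, and under sign changes because we may exchange $\zeta_{i1}$ and $\zeta_i'$. It is therefore at least $\|a\|_{1,n}$ times its value at $(1,\dots,1)$. For a large fixed $R$ this value is bounded below, since $L$ is not constant.

By Eq.~\eqref{eq:delta} and (T3), with probability tending to one, $s^{-1}\sum_j|\langle a,c_j\rangle_n|\ge c\|a\|_{1,n}$ for all $a$. Now apply (T4).
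\end{proof}

We say that $B\in L^p$ \textit{fits} a bounded function $r(x,y)$ if $\E[B\,I(g)]=\int gr\,d\rho$ for all bounded $g$. By Eq.~\eqref{eq:cov}, $\varphi(S)$ fits $r_*=y-f_*$. Put $N_*=\|\varphi(S)\|_p=\|S\|_q^{q-1}$.

\begin{lma}\label{lma:approx}
Suppose that $B$ fits $r$, and let $\varepsilon>0$. There is a regular $b$ such that, with probability tending to one,
\[
\|b\|_{p,s}\le\|B\|_p+\varepsilon,\qquad\|Tb-r\|_\infty\le\varepsilon,\qquad\max_i|f_b(x_i)|\le\varepsilon .
\]
If $B$ is bounded, we may also require $\|b\|_\infty\le\|B\|_\infty$.
\end{lma}
\begin{proof}
Up to a null set, partition the sample space into finitely many cells $C_k$ of positive measure on which $r$ varies by at most $\varepsilon/4$. Let $U=(I(\one_{C_k}))_k$, and approximate $\E[B\mid U]$ in $L^p$ by $F(U)$ with $F$ bounded and continuous. We can arrange that $\|F(U)\|_p\le\|B\|_p+\varepsilon/2$, and that $\E[F(U)U_k]/\rho(C_k)$ is within $\varepsilon/4$ of the mean of $r$ on $C_k$. If $B$ is bounded, we can take $|F|\le\|B\|_\infty$.

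Let $U^j=(I_j(\one_{C_k}))_k$ and $b_j=F(U^j)\chi_j^R$. Suppose that the $i$-th observation is one of the $n_k$ observations in $C_k$. By exchangeability within the cell, conditionally on the data,
\[
\E(Tb)_i=\frac n{n_k}\,\E\big[F(U^1)\chi_1^RU_k^1\big].
\]
Removing $\chi_1^R$ changes the expectation on the right by at most $C\|F\|_\infty R^{-q/p}$. After its removal, the expectation converges to $\E[F(U)U_k]$ by Lemma \ref{lma:noise}(b). Also $n_k/n\to\rho(C_k)$. So for large fixed $R$, $\E(Tb)_i$ is eventually within $3\varepsilon/4$ of $r(x_i,y_i)$ for all $i$. Moreover $\E f_b=0$. Regularity now gives the last two claims, and the law of large numbers gives the first.
\end{proof}

\begin{lma}\label{lma:op}
$\sup\{\|Tb\|_{1,n}:\|b\|_{p,s}\le1\}=O_P(1)$.
\end{lma}
\begin{proof}
The supremum equals $\max_{v\in\{\pm1\}^n}\|(\sum_iv_i\zeta_{ij})_j\|_{q,s}$. In bounding its expectation we may multiply the $\zeta_{ij}$ by independent signs, at the cost of a factor $2$. We then split the entries at $|\zeta_{ij}|=1$.

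The large entries contribute at most $\|(\sum_i|\zeta_{ij}|\one\{|\zeta_{ij}|>1\})_j\|_{q,s}$. This has bounded mean by Lemma \ref{lma:noise}(a) and (T2).

For the small entries, replace $q$ by $\bar q=\max\{2,q\}$, and replace the signs by standard Gaussians at the cost of a constant. Put $d_j^2=\sum_i\zeta_{ij}^2\one\{|\zeta_{ij}|\le1\}$. Given the $\zeta_{ij}$, the vector obtained from each $v$ has independent $\mathcal N(0,d_j^2)$ coordinates. By Gaussian concentration, the expected maximum over the $2^n$ choices of $v$ is at most
\[
C\|(d_j)_j\|_{\bar q,s}+C\sqrt n\,s^{-1/\bar q}\max_jd_j .
\]
Lemma \ref{lma:noise}(a) gives $\E e^{d_j^2}\le C$. The display therefore has mean at most $C+C\sqrt{n\log s}\,s^{-1/\bar q}$, which is bounded by A.5.
\end{proof}

\subsubsection*{Upper Bound on the Norm}
Fix $\varepsilon>0$, and choose $f\in\HH$ within $\varepsilon$ of $f_*$ in $L^{\max\{2,p\}}$. By Lemma \ref{lma:levy}(a) and the Hahn--Banach theorem, some $B'$ with $\|B'\|_p\le C\varepsilon$ fits $f_*-f$. Thus $\varphi(S)+B'$ fits $y-f$. Let $b$ be the vector given by Lemma \ref{lma:approx} for this pair.

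Next, choose $R$ with $\E\chi_1^R\ge1/2$, and put $b_j'=\kappa\gamma_j(f)\chi_j^R/\E\chi_1^R$. This vector is regular and $\|b'\|_\infty=O(\kappa)$. By Eq.~\eqref{eq:gamma}, $\E f_{b'}=f$, and clearly $\E Tb'=0$. So $b+b'$ reproduces every label up to $2\varepsilon+o_P(1)$. Lemma \ref{lma:exact} removes this error at a cost of $C\varepsilon+o_P(1)$. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:norm}
\|\hat b\|_{p,s}\le N_*+o_P(1).
\end{equation}

\subsubsection*{Identification on the Sample}
Apply Lemma \ref{lma:approx} to $\varphi(S)$ and $r_*$, letting $\varepsilon$ tend to zero slowly. This gives $b^0$ with $\|b^0\|_{p,s}\le N_*+o_P(1)$ and $\|Tb^0-r_*\|_\infty=o_P(1)$. Put $S_j=I_j(a_*)$. Then
\[
\langle b^0,S_\cdot\rangle_s=\langle a_*,Tb^0\rangle_n\longrightarrow\int a_*r_*\,d\rho=\|S\|_q^q .
\]
For $\hat b$ we have $\langle\hat b,S_\cdot\rangle_s=\langle a_*,y\rangle_n-\langle\hat b,G\rangle_s$, where $G_j=(n\kappa)^{-1}\sum_ia_*(x_i,y_i)z_j(x_i)$. Given the data, the $G_j$ are i.i.d.\ centered Gaussians. Their variance has expectation at most $C/(n\kappa^2)$, because $\E[a_*\mid x]=0$ removes the cross terms. Hence $\|G\|_{q,s}=o_P(1)$, and $\langle\hat b,S_\cdot\rangle_s\to\int a_*y\,d\rho=\|S\|_q^q$ as well.

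By Lemma \ref{lma:noise}(c), $\|S_\cdot\|_{q,s}\to\|S\|_q$. H\"older's inequality now gives $\|(\hat b+b^0)/2\|_{p,s}\ge N_*-o_P(1)$. The modulus of uniform convexity of $L^p$ can be bounded independently of the measure, so
\begin{equation}\label{eq:close}
\|\hat b-b^0\|_{p,s}=o_P(1).
\end{equation}
By Lemma \ref{lma:op}, $\|f_{\hat b}-f_*\|_{1,n}=\|T\hat b-r_*\|_{1,n}=o_P(1)$.

\subsubsection*{The Test Error}
The class $\{f_b:\|b\|_{p,s}\le N_*+1\}$ is independent of the data. Its expected Rademacher complexity is
\[
\frac{N_*+1}{\kappa}\ \E\Big\|\Big(\frac1n\sum_i\epsilon_iz_j(x_i)\Big)_j\Big\|_{q,s}\le\frac{C}{\kappa\sqrt n}\longrightarrow0 .
\]
Symmetrization and contraction give $\|f_{\hat b}-f_*\|_{L^1(\rho)}=o_P(1)$.

The test noise contributes $(n/s)\sum_j\hat b_j\zeta_j'$. Split $\zeta'_j$ at absolute value $1$ and center both parts. By Lemma \ref{lma:noise}(a), the small parts contribute a variance of at most
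\[
Cns^{-2}\sum_j\hat b_j^2\le Cn\,s^{-2/\bar q}\|\hat b\|_{p,s}^2=o_P(1).
\]
With $t=\min\{p,q\}\in(1,2]$, (T1) bounds the $t$-th moment of the contribution of the large parts by $C(n/s)^{t-1}\|\hat b\|_{p,s}^t=o_P(1)$. This proves that $\E_{\rm test}|\hat F-f_*|\to0$. The loss $\ell$ is Lipschitz on $[-2M,2M]$, so Proposition \ref{prop:limit} gives benign overfitting. \qed

\subsection{Proof of Theorem \ref{thm:power}}
\subsubsection*{Cases (a) and (b)}
Let $\alpha_0=\min\{\alpha,2\}$, so that $m=\alpha_0/(\alpha_0-1)$. Take $\kappa=\sigma_nn^{1/\alpha_0-1}$, which satisfies A.4. The normalized sums converge to a symmetric $\alpha_0$-stable law, together with their absolute moments of every order below $\alpha$ \cite{ibragimov,bahr}. So A.3 holds, and $I(g)$ has the law of $\|g\|_{L^{\alpha_0}}L$.

Let $p<\infty$. Differentiate $\|I(a)\|_q^q=c\|a\|_{L^{\alpha_0}}^q$ at $a_*$ and use Eq.~\eqref{eq:cov}. This gives
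\begin{equation}\label{eq:stable}
r_*=c\,\sgn(a_*)|a_*|^{\alpha_0-1}.
\end{equation}
Hence $\E[\sgn(r_*)|r_*|^{m-1}\mid x]=0$. So $f_*$ is the Bayes predictor for $|r|^m$, and Theorem \ref{thm:main} applies.

For $p=\infty$, fix $q_0\in(1,\alpha_0)$ with conjugate $p_0$. Take $a_*$, $r_*$, $S$ and all the lemmas for the exponent $p_0$. Differentiating $\E|I(a)|=c\|a\|_{L^{\alpha_0}}$ and using Eq.~\eqref{eq:stable} shows that $D_*\sgn S$ fits $r_*$ for some constant $D_*>0$. The Hahn--Banach theorem in $L^1$ gives a variable $B'$ that fits $f_*-f$ with $\|B'\|_\infty\le C\|f_*-f\|_{L^m}$.

Every vector in the proof of Eq.~\eqref{eq:norm} is now controlled in the maximum norm. We obtain $\|\hat b\|_\infty\le D_*+o_P(1)$, and we can choose $b^0$ with $\|b^0\|_\infty\le D_*$. As before, both vectors have inner product with $S_\cdot$ tending to $\int a_*r_*\,d\rho=D_*\E|S|$. Both therefore satisfy $s^{-1}\sum_j|S_j|\,|b_j-D_*\sgn S_j|=o_P(1)$. Since $S$ has no atom at $0$, Lemma \ref{lma:noise}(c) yields Eq.~\eqref{eq:close} with exponent $p_0$. The rest of the proof uses only this and the boundedness of $\|\hat b\|_{p_0,s}$.

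\subsubsection*{Case (c)}
Put $\kappa=n^{-1/4}$, $\tau=\kappa n^{1/p}s^{1/q}$ and, in this proof, $\zeta=\eta/s^{1/\alpha}$. Then $\xi=\tau\zeta$. With $b=\tau\beta/n^{1/p}$, the constraint reads
\[
f_b(x_i)+n^{1/p}\sum_j\zeta_{ij}b_j=y_i,\qquad f_b=\frac1{\kappa s^{1/q}}\sum_jb_jz_j .
\]
Call a quantity \textit{negligible} if it is $O_P(n^{-10})$ once $D$ is large enough.

\paragraph{The noise matrix.} Let $\theta=s^{-1/(4\alpha)}$, $J_i=\{j:|\zeta_{ij}|>\theta\}$ and $J=\bigcup_iJ_i$. An entry exceeds $\theta$ in absolute value with probability $O(s^{-3/4})$. So $|J|/s$ is negligible, and the $J_i$ are disjoint with probability $1-O(n^2s^{-1/2})$. For $q<\infty$ and $u\ge\theta$,
\begin{equation}\label{eq:trunc}
\E\sum_j|\zeta_{ij}|^q\one\{|\zeta_{ij}|\le u\}\le Cu^{q-\alpha}.
\end{equation}
Hence $\max_i\|(\zeta_{ij})_{j\notin J_i}\|_q$ is negligible. For $q=\infty$ this is immediate.

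The variables $W_i=\|(\zeta_{ij})_{j\in J_i}\|_q$ are i.i.d. They are tight, by Eq.~\eqref{eq:trunc} and the bound $\PP(\max_j|\zeta_{ij}|>u)\le Cu^{-\alpha}$. For $u\ge\theta$ we also have
\[
\PP(W_i\le u)\le\PP(\max_j|\zeta_{ij}|\le u)\le e^{-cu^{-\alpha}}.
\]
Let $\mu=(\log n)^{-2/\alpha}$. With probability tending to one, every row has an entry larger than $\mu$ in absolute value and the $J_i$ are disjoint. We work on this event.

The weights $\omega_i=\max\{W_i,\mu\}^{-p}$ are at most $\mu^{-p}$, and their mean $\bar\omega$ lies in $[c,C]$. Put $\|r\|_\omega=(n^{-1}\sum_i\omega_i|r_i|^p)^{1/p}$. H\"older's inequality on each $J_i$ shows that every interpolator satisfies
\begin{equation}\label{eq:lower}
\|y-f_b\|_\omega\le(1+o_P(1))\|b\|_p .
\end{equation}

\paragraph{Correction of small errors.} Let $j(i)$ be the column of the entry of row $i$ that is largest in absolute value, and let $j'(1),\dots,j'(n)$ be the first $n$ columns outside $J$. Write $Z_j=(z_j(x_i))_i$ and $c_j=Z_j+\tau\zeta_{\cdot j}$. For $\|v\|_1=1$,
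\[
|v^Tc_{j(i)}|+|v^Tc_{j'(i)}|\ge\tau\mu|v_i|-2\tau\theta-|v^TZ_{j(i)}|+|v^TZ_{j'(i)}| .
\]
These $2n$ columns are chosen by the noise alone. By (T3), the average over $i$ of the last two terms is $O_P(\sqrt{\log n/n})$, uniformly in $v$. Since $\tau/n\ge\kappa$, we get $\max_j|v^Tc_j|\ge\tau\mu/(4n)$ with probability tending to one. By (T4), any $e\in\R^n$ can then be fitted exactly with
\begin{equation}\label{eq:corr}
\|b\|_p\le\|b\|_1\le4n^{1/q}\mu^{-1}\|e\|_\infty .
\end{equation}

\paragraph{A competitor.} Fix $f\in\HH$. By the equality case of H\"older's inequality, there is $b^1$ supported on $J$ with
\[
n^{1/p}\sum_{j\in J_i}\zeta_{ij}b_j^1=y_i-f(x_i),\qquad\|b^1\|_p=\|y-f\|_\omega .
\]
It is independent of the $z_j$. So $f_{b^1}(x_i)$ is conditionally Gaussian, with standard deviation at most $\|b^1\|_2/(\kappa s^{1/q})$. For $p>1$ this is at most $\kappa^{-1}s^{-1/\max\{2,q\}}\|b^1\|_p$, so $\max_i|f_{b^1}(x_i)|$ is negligible. For $p=1$, $b^1$ can be taken to have at most $n$ non-zero entries, each at most $C/(n\mu)$ in absolute value. Then $\max_i|f_{b^1}(x_i)|=O_P(n^{-1/5})$.

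Let $b_j^2=\kappa s^{-1/p}\gamma_j(f)\one\{j\notin J\}$. Then $\|b^2\|_p=O(\kappa)$, and $\max_i|f_{b^2}(x_i)-f(x_i)|$ is negligible by Eq.~\eqref{eq:gamma}. The noise entries below $\theta$ contribute a negligible amount to both vectors. We correct the remaining error of $b^1+b^2$ by Eq.~\eqref{eq:corr}, at a cost of $o_P(1)$. Together with Eq.~\eqref{eq:lower}, this gives
\[
\|\hat b\|_p\le\|y-f\|_\omega+o_P(1),\qquad\|y-f_{\hat b}\|_\omega\le\|y-f\|_\omega+o_P(1).
\]

\paragraph{The test error.} The class $\{f_b:\|b\|_p\le C\}$ has expected Rademacher complexity $O(\sqrt{\log s}/(\kappa\sqrt n))$. The weighted loss of a clipped prediction is $C\mu^{-p}$-Lipschitz, and the weights are independent of the data and of the $z_j$. Symmetrization and contraction therefore give
\[
\bar\omega\,\E_{\rm test}|y-[f_{\hat b}]_M|^p\le\|y-f_{\hat b}\|_\omega^p+o_P(1)\le\bar\omega\,\E|y-f|^p+o_P(1).
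\]
By A.1, $\E|y-f|^p$ can be made arbitrarily close to the Bayes risk.

Finally, define $J'$ and $W'$ for the test row as above. Its noise contributes at most $n^{1/p}W'\|\hat b_{J'}\|_p$ plus a negligible term. This tends to zero in probability, because $\E_{\rm test}\|\hat b_{J'}\|_p^p\le Cs^{-3/4}\|\hat b\|_p^p$. It therefore does not affect the clipped risk. \qed

\subsection{Proof of Theorem \ref{thm:ent}}\label{sec:pfent}
The optimality conditions for Eq.~\eqref{eq:rerm} are
\[
\lambda f_\lambda=\frac1n\sum_ia_iK(x_i,\cdot),\qquad y_i=f_\lambda(x_i)+\Psi'(a_i).
\]
Also $1/(t\lambda)\le N$ and $\|f_\lambda\|_\infty^2\le\Theta/\lambda\le\Theta N$.

\paragraph{Tilting.} Let $Q_u$ be the law of $(z_j,\zeta_{\cdot j})$ tilted by $\exp(u\sum_ia_ic_{ij}/N)$. We have
\[
\sum_ia_ic_{ij}/N=\sqrt{t\lambda}\,w_j(f_\lambda)+\sum_ia_i\zeta_{ij}.
\]
So under $Q_u$, the path $z_j$ and the $\zeta_{ij}$ remain independent. The process $z_j/\sqrt{t\lambda}$ has mean $uf_\lambda$ and unchanged covariance, and $N\zeta_{ij}$ has $k$-th cumulant $N^{k-1}\Psi^{(k)}(ua_i)$. In particular, $c_{ij}$ has mean $y_i$ under $Q_1$.

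Let $b_j^*$ be the density of $Q_1$, evaluated at the $j$-th column. Then $\E[(b_j^*)^2X]=\E[(b_j^*)^2]\,\E_{Q_2}X$ for any non-negative function $X$ of that column. Since $\Psi\ge0$,
\[
\E(b_j^*)^2=\exp\Big(t\lambda\|f_\lambda\|_\HH^2+\frac tn\sum_i[\Psi(2a_i)-2\Psi(a_i)]\Big)\le e^{2t\Theta}.
\]

\paragraph{An exact interpolator near $b^*$.} Put $b=s\beta$, $v_j=(1,(c_{\cdot j}-y)/\sqrt N)\in\R^{n+1}$ and $v_0=(1,0,\dots,0)$. The constraints are $b\ge0$ and $s^{-1}\sum_{j=1}^sb_jv_j=v_0$. We have $\E[b_j^*v_j]=v_0$ and $\E_{Q_2}\|v_j\|_2^2\le Cn\Theta^2$. By (T3) and Markov's inequality, with probability at least $1-\delta/2$, both
\[
\Big\|\frac1s\sum_jb_j^*v_j-v_0\Big\|_2\quad\text{and}\quad\sup_{\|\theta\|_2=1}\Big|\frac1s\sum_jb_j^*|\theta^Tv_j|-\E_{Q_1}|\theta^Tv_1|\Big|
\]
are at most $\eta:=C\Theta e^{t\Theta}\delta^{-1}\sqrt{N/s}$.

For a unit vector $\theta$, let $Y=\theta_0+\sum_i\theta_i(N\zeta_{i1}-\Psi'(a_i))/\sqrt N$. The cumulant formula gives $\E_{Q_1}Y^2\ge1/\Theta$ and $\E_{Q_1}Y^4\le CN\Theta^2$. By Jensen's and H\"older's inequalities,
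\[
\E_{Q_1}|\theta^Tv_1|\ge\E_{Q_1}|Y|\ge\frac{(\E_{Q_1}Y^2)^{3/2}}{(\E_{Q_1}Y^4)^{1/2}}\ge\mu:=c\,\Theta^{-5/2}N^{-1/2}.
\]
The hypothesis $\varepsilon\le1$ ensures $\eta\le\mu/4$. By (T4), there are numbers $|d_j|\le2\eta/\mu\le1/2$ such that $(b_j^*(1+d_j))_j$ is feasible. Also $s^{-1}\sum_jb_j^*\le2$.

\paragraph{The entropy maximizer.} Since $\log b_j^*$ is a linear function of $v_j$, the divergence
\[
\mathrm D(b)=\frac1s\sum_j\Big[b_j\log\frac{b_j}{b_j^*}-b_j+b_j^*\Big]
\]
differs from the negative entropy by a constant on the feasible set. Hence $\mathrm D(\hat b)\le\mathrm D(b^*(1+d))\le8\eta^2/\mu^2$. Each summand is at least $(\sqrt{b_j}-\sqrt{b_j^*})^2$, so the Cauchy--Schwarz inequality gives $\|\hat b-b^*\|_{1,s}\le C\eta/\mu$.

\paragraph{The prediction.} Let $c_j(x)$ be the $j$-th test feature, including its fresh noise. For each $x$, the average $s^{-1}\sum_jb_j^*c_j(x)$ has mean $f_\lambda(x)$ and variance at most $Ce^{2t\Theta}\Theta N/s$. With probability at least $1-\delta/4$, its test $L^2$ distance to $f_\lambda$ is therefore at most $Ce^{t\Theta}\sqrt{\Theta N/(s\delta)}$.

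By Jensen's inequality, $\E\exp(\E_{\rm test}z_j(x)^2/4)\le\sqrt2$. So with probability at least $1-\delta/4$,
\[
\max_j\E_{\rm test}c_j(x)^2\le C\Theta N\log(2s/\delta).
\]
Replacing $b^*$ by $\hat b$ then changes the prediction by at most $C(\eta/\mu)\sqrt{\Theta N\log(2s/\delta)}$ in test $L^2$ norm. The two errors sum to at most $\varepsilon$. \qed

\section{Discussion}
Feature noise can supply both ingredients of regularized empirical risk minimization. Its size acts as the regularization parameter, as proposed in \cite{lss}. Its shape, together with the norm being minimized, determines the loss. Earlier positive results meet only the squared loss because they use the Euclidean norm or noise in the Gaussian regime. Outside these cases an interpolator may miss the conditional mean and still converge to a well-defined target. That target can be computed and, with entropy in place of the norm, chosen in advance.

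Our results have several limitations. Theorems \ref{thm:main} and \ref{thm:power} assume bounded labels and give no rates. For Gaussian noise, A.4 requires a variance that grows, however slowly, relative to the signal, whereas \cite{lss} lets it stay constant or decay. The phase diagram omits the boundary lines between its cases, and we have not optimized the number of features in Theorem \ref{thm:power}(c) or Theorem \ref{thm:ent}. It would be useful to know the smallest width at which the third phase appears. Another question is which losses arise when the noise enters the inputs, so that it is dependent across features.

\appendix
\section{Probability Bounds on Sums of Noise Variables}\label{app:tools}
We use the following standard facts \cite{lt,rosenthal}.
\begin{itemize}
\item[(T1)] (Marcinkiewicz--Zygmund.) For independent centered $X_i$ and $t\ge1$, the norms $\|\sum X_i\|_t$ and $\|(\sum X_i^2)^{1/2}\|_t$ agree up to a factor depending on $t$. In particular, $\E|\sum X_i|^t\le C\sum\E|X_i|^t$ for $t\le2$.
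\item[(T2)] (Rosenthal.) For independent $X_i\ge0$ and $t\ge1$, $\E(\sum X_i)^t\le C_t[(\sum\E X_i)^t+\sum\E X_i^t]$.
\item[(T3)] (Symmetrization and contraction.) Let $v_1,\dots,v_m$ be i.i.d.\ in a finite-dimensional normed space, and let $\mathfrak R=\E\|m^{-1}\sum\epsilon_jv_j\|$. Then
\[
\E\Big\|\frac1m\sum v_j-\E v_1\Big\|\le2\mathfrak R,\qquad\E\sup_{\|\theta\|_*\le1}\Big|\frac1m\sum|\theta^Tv_j|-\E|\theta^Tv_1|\Big|\le4\mathfrak R .
\]
Multiplying the $v_j$ by scalars that are bounded by $D$ and independent of the signs multiplies $\mathfrak R$ by at most $D$. Likewise, the expected uniform excess of true over empirical risk, for a $D$-Lipschitz loss, is at most $2D$ times the Rademacher complexity of the class.
\item[(T4)] (Duality.) If $m^{-1}\sum_j|\theta^Tv_j|\ge\mu\|\theta\|_*$ for all $\theta$, then every $e$ equals $m^{-1}\sum d_jv_j$ for some $d$ with $\|d\|_\infty\le\|e\|/\mu$. If $\max_j|\theta^Tv_j|\ge\mu\|\theta\|_*$ for all $\theta$, then every $e$ equals $\sum d_jv_j$ for some $d$ with $\|d\|_1\le\|e\|/\mu$.
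\end{itemize}

\begin{lma}\label{lma:noise}
Assume A.3, and use the notation of Section \ref{sec:pfmain}.
\begin{enumerate}
\item[(a)] For large $n$, $n\E\min\{\zeta^2,1\}\le C$ and $n\E[|\zeta|^q\one\{|\zeta|>1\}]\le C$.
\item[(b)] Let $(C_k)$ be a finite measurable partition. Conditionally on almost every data sequence, $(I_1(\one_{C_k}))_k$ converges in law to $(I(\one_{C_k}))_k$, and its coordinates have uniformly integrable $q$-th powers.
\item[(c)] For bounded $g$, the empirical law of $I_1(g),\dots,I_s(g)$ converges in probability to the law of $I(g)$, in the Wasserstein distance of order $q$.
\end{enumerate}
\end{lma}
\begin{proof}
(a) By (T1), $\E(\sum_i\zeta_i^2)^{q/2}\le C$. So $\sum_i\min\{\zeta_i^2,1\}$ is tight. Its variance is at most its mean, so Chebyshev's inequality shows that the mean is bounded. Next,
\[
C\ge\E\max_i|\zeta_i|^q\ge n\,\E[|\zeta|^q\one\{|\zeta|>1\}]\ \PP(|\zeta|\le1)^{n-1},
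\]
and the last factor is at least $(1-C/n)^n$.

(b) The coordinates are independent sums of $n_k$ copies of $\zeta$, and $n_k/n\to\rho(C_k)$. By A.3, $n\log\E e^{{\rm i}\theta\zeta}\to\log\E e^{{\rm i}\theta L}$, which gives convergence in law. Each coordinate is a conditional expectation of the full sum, whose $q$-th powers are uniformly integrable by A.3.

(c) For simple $g$, this follows from (b) and the weak law of large numbers for uniformly integrable arrays. By (T1), $\|I_1(g)\|_q\le C\|g\|_\infty$. By Fatou's lemma the same bound holds for $I(g)$, first for simple and then for bounded $g$. Uniform approximation by simple functions completes the proof.
\end{proof}

\section{Proof of Corollary \ref{cor:iff}}
By Theorem \ref{thm:main}, overfitting is benign for the squared loss exactly when $f_*=\E[y\mid x]$. If $p=2$ or $\nu=0$, then $h_S$ is linear, and this equality follows from Eq.~\eqref{eq:system}.

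Now let $p\ne2$ and $\nu\ne0$, and suppose that $f_*=\E[y\mid x]$ for every finitely supported $\rho$ satisfying A.2. Let $a\neq0$ be a centered variable with finitely many values, and put $h=h_{I(a)}$. By Lemma \ref{lma:levy}(b), $h$ is finite, and hence strictly increasing, on the values of $a$.

The law of $a$ is a mixture of centered two-point laws and possibly a point mass at $0$. Each pair of values $t_-<0<t_+$ receives a positive weight, proportional to $(t_+-t_-)\PP(a=t_+)\PP(a=t_-)$. Let $x$ index the components of this mixture, and let $y=h(a)$. Then $a$ is a function of $y$, and $(a,0)$ solves Eq.~\eqref{eq:system}. So $f_*=0$, and our supposition gives $\E[h(a)\mid x]=0$. This says that $h(t_+)/t_+=h(t_-)/t_-$ for all pairs. Thus $h(a)$ is a constant multiple of $a$.

Consider the centered functions on four points with masses $\vartheta,\vartheta,\frac12-\vartheta,\frac12-\vartheta$. By Eq.~\eqref{eq:cov}, the $L^2$ gradient of $a\mapsto\|I(a)\|_q^q$ is $q\,h_{I(a)}(a)$, which we have just shown to be radial. So $\|I(a)\|_q$ is constant on the unit sphere of this three-dimensional space. In particular, for every $\vartheta\in(0,1/2)$,
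\[
\|I(a_\vartheta)\|_q=\|I(a')\|_q,\qquad a_\vartheta=\frac{(1,-1,0,0)}{\sqrt{2\vartheta}},\quad a'=(1,-1,1,-1).
\]
The right side does not depend on $\vartheta$. Let $\vartheta\to0$.

If $q>2$, Lemma \ref{lma:levy}(a) gives $\|I(a_\vartheta)\|_q\ge c\,\vartheta^{1/q-1/2}\to\infty$, a contradiction.

If $q<2$, let $G$ be a standard Gaussian. The Gaussian part of $I(a_\vartheta)$ has $L^q$ norm $\varsigma\|G\|_q$. The jumps with $|u|\le\varepsilon$ contribute at most $(\int_{|u|\le\varepsilon}u^2d\nu)^{1/2}$. The remaining jumps form a compound Poisson variable of rate $O(\vartheta)$, divided by $\sqrt{2\vartheta}$, and so contribute $O(\vartheta^{1/q-1/2})\to0$. Letting $\varepsilon\to0$ gives $\|I(a')\|_q\le\varsigma\|G\|_q$. But $I(a')$ is distributed as $\varsigma G$ plus an independent, centered, non-zero variable. Strict convexity then gives $\|I(a')\|_q>\varsigma\|G\|_q$, a contradiction. \qed

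\section{Proof of Corollary \ref{cor:quant}}
Add compensated jumps of sizes $k$ and $-k$ to the process with exponent $\Psi_0$, so that
\[
\Psi_k(u)=\Psi_0(u)+e^{-k\tau_+}(e^{ku}-1-ku)+e^{-k\tau_-}(e^{-ku}-1+ku).
\]
Then $\inf\Psi_k''>0$. Let $\ell_k$ be the Legendre transform of $\Psi_k$. As $k\to\infty$, $\Psi_k\to\Psi_0$ on $(-\tau_-,\tau_+)$, so $\liminf\ell_k\ge\ell_0$. Outside $[-\tau_-,\tau_+]$ we have $|\Psi_k'|\to\infty$, so the maximizers defining $\ell_k(r)$ approach that interval. Since $\Psi_k\ge\Psi_0$, this gives $\limsup\ell_k\le\ell_0$. By convexity, $\ell_k\to\ell_0$ uniformly on bounded sets.

Let $A=1+\max_{|r|\le M}\ell_0(r)$. For $\lambda\in(0,1]$, choose $k=k(\lambda)$ with $|\ell_k(r)-\ell_0(r)|\le\lambda$ for $|r|\le M+\sqrt{2A/\lambda}$. Comparison with $f=0$ shows that the solution of Eq.~\eqref{eq:rerm} for $\ell_k$ has $\|f_\lambda\|_\HH^2\le2A/\lambda$. So $\Theta$ can be chosen as a function of $\lambda$ that does not depend on the data.

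Take $t=1$, $s=n^4$ and $\delta=n^{-1/4}$. Let $\lambda_n\to0$ slowly enough that $n\lambda_n\to\infty$ and that the bound $\varepsilon$ of Theorem \ref{thm:ent} tends to zero. The loss $\ell_0$ is Lipschitz, and the ball of radius $\sqrt{2A/\lambda_n}$ in $\HH$ has Rademacher complexity at most $\sqrt{2A/(n\lambda_n)}$. Therefore, for every fixed $f\in\HH$ and large $n$,
\[
\E_{\rm test}\,\ell_0(y-f_{\lambda_n}(x))\le\E\,\ell_0(y-f(x))+\frac{\lambda_n}2\|f\|_\HH^2+2\lambda_n+O_P\big((n\lambda_n)^{-1/2}\big).
\]
By A.1, the left side converges in probability to the Bayes risk. Theorem \ref{thm:ent} transfers this to $\hat F$, and clipping cannot increase the loss. \qed

\end{document}
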